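# Cooperative Bandits under Adversarial Corruptions: Simultaneous Pulls Beat the Centralized Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

We study cooperative stochastic bandits with $V$ agents, $K$ arms, and an adaptive adversary who corrupts the rewards by a total amount $C$. Liu, Li and Li (2021) argued that logarithmic stochastic regret forces a term proportional to $\mathbb E[C]$ in the regret against the best arm in hindsight. We determine what it costs to bring the coefficient of that term down to $\kappa$.

For $\kappa\ge2$ it costs only a constant factor. For every fixed $\kappa<2$, the optimal stochastic regret on instances with small gaps $\Delta$ is $\Theta(\psi K\log T/\Delta)$. Here $\psi=\log K$ if $V\Delta^2\ll\log K$, and $\psi=\log\log K$ if $V\Delta^2\gg\log K$. Hence a team can outperform every single learner with the same number of pulls by a factor of order $\log K/\log\log K$, and this factor is optimal. Both bounds extend to unequal gaps and to vanishing $\kappa$.

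## 1 Introduction

In the cooperative multi-armed bandit (MAB) problem, $V$ agents play the same instance for $T$ rounds and share their observations. The usual benchmark is a centralized learner who makes all $VT$ pulls one after another. With stochastic rewards no team can beat this learner, because it can imitate the team.

Liu, Li and Li [13] added an adaptive adversary who corrupts the rewards. Their lower bound concerns the regret $R'_T$ against the best arm in hindsight. It states that two-armed algorithms with logarithmic stochastic regret suffer $\mathbb E[R'_T]=\Omega(\mathbb E[C]-\sqrt{VT\log(VT)})$. The constant produced by their argument decays exponentially in the constant of the stochastic regret. They also remark, as an obstacle to the analysis, that simultaneous pulls cannot be simulated by sequential ones when the rewards depend on the history [13, Section 5.1].

This paper asks how small the coefficient of $\mathbb E[C]$ can be made, and at what price. The answer depends on the difference between simultaneous and sequential pulls. An adversary can withdraw a corruption as soon as a single learner starts to inspect it, but it cannot withdraw in the middle of a round. We find how much this is worth to a team.

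### 1.1 Problem Setting

We use the model of [13]. There are $K\ge2$ arms and $V\le K$ agents. An instance assigns to each arm $i$ a law on $[0,1]$ with mean $\mu_i$. Round $t=1,\dots,T$ has three steps.

- Stochastic rewards $r^S_{v,i}(t)$ are drawn independently for all agents $v$ and arms $i$.
- The adversary sees these rewards and the past, and chooses vectors $r_v(t)\in[0,1]^K$. It does not see the agents' random choices for round $t$.
- Each agent $v$ pulls an arm $i_v(t)$ and observes $r_{v,i_v(t)}(t)$.

Communication between rounds is unrestricted. With $i^*$ an arm of largest mean and $\Delta_i=\mu_{i^*}-\mu_i$, define
$$C=\sum_{t,v}\|r_v(t)-r^S_v(t)\|_\infty,\qquad R_T=\sum_{t,v}\Delta_{i_v(t)},\qquad R'_T=\max_i\sum_{t,v}\big(r_{v,i}(t)-r_{v,i_v(t)}(t)\big).$$
The corruption level $C$ is random and unknown to the agents. The *stochastic regret* is $\mathbb E[R_T]$ in the absence of corruption. An algorithm is **$\kappa$-robust** if, for every instance (ties allowed) and every adversary,
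$$\mathbb E[R'_T]\le\kappa\,\mathbb E[C]+(VT)^{3/4}.\tag{1}$$
The generous remainder strengthens the lower bound. Our algorithm needs only $O(\sqrt{KVT\log K})$.

Throughout, $\beta=T^{-1/20}$, and we assume $K\le1/\beta$ and $\kappa\ge\beta$. We measure stochastic regret on instances whose $K-1$ sorted gaps satisfy $\beta\le\Delta_{(1)}\le\dots\le\Delta_{(K-1)}$. For fixed $\kappa$, every instance with a unique best arm qualifies once $T$ is large. Logarithms are natural, and constants are not optimized.

### 1.2 Related Work

**Multi-agent MAB with corruption.** The bound stated in [13] is $R_T=O(VC)+\widetilde O(K/\Delta_{(1)})$. Ghaffari et al. [5] and Hu and Chen [7] reduced the corruption term to $O(C)$. These results aim to match the centralized learner.

**Stochastic bandits with corruption.** Lykouris et al. [14] introduced the single-agent model, and Gupta et al. [6] obtained an additive corruption term. For $V=1$, the pseudo-regret guarantees in [1, 17] already imply (1) with $\kappa=2$ and logarithmic stochastic regret. For the metric $R_T$ in a Gaussian model, Jin and Zhou [9] show that logarithmic regret rules out any coefficient below $2$. For $R'_T$, smaller coefficients turn out to be possible.

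**Hindsight regret against adaptive adversaries.** Bubeck and Slivkins [3] combine $\widetilde O(\sqrt T)$ hindsight regret with $O(\log^2T)$ stochastic regret, and Auer and Chiang [1] show that the exponent $2$ is necessary. The lower bounds in [13, 14] adapt the argument of [1]. All three use two arms, and they essentially account for the $\log(2/\kappa)$ term below.

The closest technique is that of Bacchiocchi et al. [2]. They prove a minimax lower bound of order $\sqrt{KT\log K}$ for one learner by giving a bonus to several arms and removing it from any arm played too often. Our adversary combines this device with the growing time windows of [1]. Against a team the removal can come too late, and the analysis of this failure produces the $\log\log K$ rate. We know of no earlier separation of a team from the centralized learner in this model.

### 1.3 Contributions

- We prove a gap-dependent lower bound for all $\kappa$-robust algorithms (Theorem 1). Any fixed coefficient below $2$ costs a factor $\log K$ for small teams and at least $\log\log K$ for all teams.
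- We give an algorithm with a matching upper bound (Theorem 2). The team size at which the rate changes is determined up to a constant factor.
- We deduce that $O(\Delta^{-2}\log K)$ agents beat the centralized learner by a factor of order $\log K/\log\log K$, and that larger teams gain only a constant factor more (Corollary 1).

## 2 Lower Bound

Let $\ell_r=1+\log r$. For $\theta>0$ and $\kappa<2$, define
$$\psi_\theta(r)=\begin{cases}\ell_r,&V\Delta_{(r)}^2\le\theta\ell_r,\\ 1+\log\ell_r,&V\Delta_{(r)}^2>\theta\ell_r,\end{cases}\qquad H_\theta(\kappa)=\sum_{r=1}^{K-1}\frac{\psi_\theta(r)+\log(2/\kappa)}{\Delta_{(r)}}.$$

**Theorem 1 (Lower bound).** *For every $\zeta\in(0,1]$ there are constants $c,\theta,\Delta_{\max},T_1>0$ with the following property. Let $T\ge T_1$, and fix any gap vector with entries in $[\beta,\Delta_{\max}]$. There is an instance with these gaps on which every $\kappa$-robust algorithm has stochastic regret at least*

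1. *$c\log T\sum_r1/\Delta_{(r)}$, for every $\kappa$;*
2. *$c\,H_\theta(\kappa)\log T$, if $\kappa\le2-\zeta$.*

**Remark 1.** The adversary secretly improves some bad arms, and restores each one after it has been pulled a certain number of times. It wins if one improved arm is overlooked. With $\Gamma$ improved arms, the agents therefore need about $\Delta^{-2}\log\Gamma$ pulls of every arm in each of $\Omega(\log T)$ time windows.

Against one agent, $\Gamma$ can be a power of $K$ without being noticed. A large team can expose an improved arm in one round, using $\Delta^{-2}\log K$ simultaneous pulls. However, it can afford this for only about a $1/\log K$ fraction of the arms, so $\Gamma$ can still be a power of $\log K$. The proof is in Appendix C.

## 3 Our Algorithm

Algorithm 1 first finds a candidate best arm by successive elimination [4]. The agents then play this arm and occasionally test the others. If the tests raise an alarm, all arms are reactivated and the agents switch to exponential weights with implicit exploration [10, 15]. This outline follows [1, 3]. The new ingredient is the audit.

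Call the candidate arm $0$. An agent $v$ takes a *signed sample* of arm $i$ by tossing a fair coin. On heads it pulls arm $i$ and reports $2r_{v,i}(t)-1$. On tails it pulls arm $0$ and reports $1-2r_{v,0}(t)$. The report lies in $[-1,1]$ and has mean $r_{v,i}(t)-r_{v,0}(t)$ over the coin.

---

**Algorithm 1: Elimination with probes and audits** (input: $T$, $\kappa$)

*Stage 1: Deactivation.*

1. Start with all arms active. Run phases $j=1,2,\dots$ while at least two arms are active and $2^{-j}\ge\beta/10$.
   - Pull each active arm $\lceil2\cdot4^j\log T\rceil$ times. Agents left over in the last round pull any active arm and discard the reward.
   - Deactivate every arm $i$ whose empirical mean in this phase is more than $3\cdot2^{-j}$ below the largest. Give it the margin $d_i=2^{-j}/8$.
2. If several arms remain, go to Stage 3. Otherwise, name the survivor $0$ and number the others so that $d_1\le\dots\le d_{K-1}$. Pull arm $0$ through round $T_0$, the least power of two that is at least $\sqrt T$.
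3. If $\kappa<2$, call arm $i$ *auditable* when $Vd_i^2\ge100\ell_i$. Set $w_i=\ell_i$ for auditable arms and $w_i=i^2$ for the others, and set $\lambda_i=1+\log(2w_i/\kappa)$. If $\kappa\ge2$, no arm is auditable and $\lambda_i=1$.

*Stage 2: Testing.* For $N=T_0,2T_0,4T_0,\dots$, epoch $N$ consists of the rounds $N<t\le\min\{2N,T\}$. At its start, set the *credits* $a_1,\dots,a_{K-1},b$ to $1$. In each round:

4. A leader selects at most one test. It selects a probe of arm $i$ with probability $q_i$, and an audit of an auditable arm $i$ with probability $q_i'$, where
$$q_i=\frac{4000\lambda_i}{d_i^2Na_i},\qquad q_i'=\frac1{d_i\ell_iNb}.$$
Agents not used by the test pull arm $0$.
5. *Probe of $i$.* A uniformly random agent takes a signed sample $X$. Set
$$a_i\leftarrow\min\Big\{1,\ a_i\Big(1-\frac{d_i}{1000}(X+6d_i)\Big)\Big\}.$$
6. *Audit of $i$.* Draw $u$ uniformly from $[0,1]$, and do nothing if $u<d_i$. Otherwise, a uniformly random set of $M=\lceil100\ell_iu^{-3/2}d_i^{-1/2}\rceil$ agents take signed samples with independent coins. If their average is at least $u-8d_i$, the audit is *positive* and $b\leftarrow b/2$.
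7. Set $b\leftarrow b+1/N$. If some credit is below $\beta$, raise the *alarm* and go to Stage 3.

*Stage 3: Reactivation.*

8. Let $\rho=\sqrt{\log K/(KVT)}$. In each remaining round the agents draw arms independently from $p_i(t)\propto\exp(-\rho\sum_{s<t}\hat g_i(s))$. The sum is over rounds of this stage, and
$$\hat g_i(s)=\sum_v\frac{(1-r_{v,i}(s))\,\mathbb I\{i_v(s)=i\}}{p_i(s)+\rho}.$$

---

The algorithm is well defined for large $T$. Stage 1 needs $O(K\beta^{-2}\log T)\le T_0$ rounds, and the margins lie in $[\beta/80,1/16]$. An audit uses $M\le\lceil100\ell_i/d_i^2\rceil\le V$ agents. Before the alarm,
$$\sum_i(q_i+q_i')=O\Big(\frac{K\log T}{\beta^3N}\Big)=O\Big(\frac{T^{1/5}\log T}{N}\Big)\le1.\tag{2}$$

**Probes.** A probe watches one arm. The quantity $-\log a_i$ is a cumulative-sum statistic [16], and the sampling rate rises with suspicion, as in [1]. Each attempt to improve arm $i$ substantially goes unnoticed with probability at most about $e^{-\lambda_i}$. With probes alone, a union bound over the arms requires $\lambda_i$ of order $\log(i/\kappa)$.

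**Audits.** An audit is decided within one round, so the adversary cannot react to it. False positives are rare enough that all arms can share the single credit $b$. This bounds the total number of attempts over all arms, and $\lambda_i$ of order $\log(\ell_i/\kappa)$ then suffices. The random threshold $u$ makes the chance of detection grow linearly with the size of the improvement.

Both tests are cheap when there is no corruption.

**Lemma 1.** *Suppose there is no corruption, and Stage 1 ends with $0=i^*$ and $\Delta_i\ge8d_i$ for all $i\ge1$. Then the expected number of signed samples of arm $i$ in each epoch is $O(\lambda_i/d_i^2)$. The probability of an alarm is at most $4K/T^2$.*

## 4 Regret Analysis

**Theorem 2 (Upper bound).** *Let $T$ exceed a universal constant. For every instance and every adversary, Algorithm 1 satisfies*
$$\mathbb E[R'_T]\le\kappa\,\mathbb E[C]+O\big(\sqrt{KVT\log K}\big),$$
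*and in particular it is $\kappa$-robust. If $\Delta_{(1)}\ge\beta$, its stochastic regret is*

1. *$O(\log T\sum_r1/\Delta_{(r)})$, if $\kappa\ge2$;*
2. *$O(H_\theta(\kappa)\log T)$ with $\theta=10^6$, if $\kappa<2$.*

*All implied constants are universal.*

**Remark 2.** Apart from constant factors, Theorems 1 and 2 differ only in the value of $\theta$. Changing $\theta$ amounts to multiplying $V$ by a constant.

**Proof Sketch.** Condition on the history up to $T_0$, and suppose Stage 2 is entered. Let $\tau$ be its last round. The advantage of arm $i$ over the candidate in round $t$ is
$$z_i(t)=\frac1V\sum_v\big(r_{v,i}(t)-r_{v,0}(t)\big).$$
The first lemma says that an arm can hardly gain advantage without losing probe credit. Here $a_i(t)$ is the credit after round $t$, with $a_i(N)=1$ at the start of epoch $N$.

**Lemma 2.** *In epoch $N$, let $\gamma_i=1000\lambda_i/(d_iN)$ and*
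$$\Phi_i(t)=\sum_{s=N+1}^t\big(z_i(s)+5d_i\big)+\frac{d_iN}{4\lambda_i}\,a_i(t).$$
*Stopped at $\min\{\tau,2N\}$, both $\exp(\gamma_i\Phi_i)$ and $\Phi_i$ are supermartingales.*

The second lemma controls all auditable arms together. Let $\delta_t$ be the amount removed from $b$ by halving in round $t$. Let $\mathcal G_t$ contain the past and all rewards of round $t$, but not the agents' random choices in that round.

**Lemma 3.** *In epoch $N$ we have $\sum_t\delta_t\le2$, and for $t\le\tau$,*
$$\mathbb E[\delta_t\mid\mathcal G_t]\ge\sum_{i\ \mathrm{auditable}}\frac{(z_i(t)+4d_i)_+}{8d_i\ell_iN}.$$

For rounds $t\le\tau$ of epoch $N$, put $A_i(t)=\sum_{s=N+1}^t(z_i(s)+4d_i)$. Arm $i$ becomes *suspect* when $A_i$ first reaches $d_iN/2$. Let $J_N$ be the largest $d_iN$ among arms that become suspect in the epoch, and $0$ if there are none. The adversary must pay for making arms suspect.

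**Lemma 4.** $\sum_N\mathbb E[J_N]\le16\,\mathbb E[C]/V+T_0$.

Lemmas 2 and 3 show that epoch $N$ contributes only $O(\kappa V\,\mathbb E[J_N])$ to the hindsight regret. Lemma 4 then gives the theorem. The details are in Appendices D and E.

## 5 Discussion

### 5.1 Multi-agent versus Single-agent

Condition (1) depends on $V$ and $T$ only through the number of pulls. A team and a centralized learner can therefore be compared under the same requirement.

**Corollary 1.** *Fix $\kappa\in(0,2)$ and a sufficiently small $\Delta>0$. Let $10^6\Delta^{-2}\ell_K\le V\le K$, and let $T$ be large. Over instances with all gaps equal to $\Delta$, the optimal worst-case stochastic regret of a $\kappa$-robust algorithm is*
$$\Theta\Big(\frac{K\log T}{\Delta}\log\log K\Big)\quad\text{for $V$ agents and $T$ rounds,}$$
$$\Theta\Big(\frac{K\log T}{\Delta}\log K\Big)\quad\text{for one agent and $VT$ rounds.}$$
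*The constants depend only on $\kappa$.*

*Proof.* Apply both theorems with parameters $(V,T)$ and $(1,VT)$. In the first case every $\psi_\theta(r)$ equals $1+\log\ell_r$, and in the second it equals $\ell_r$. Finally, $\log(VT)=\Theta(\log T)$. ∎

For $K=\lfloor T^{1/20}\rfloor$ and constant $\Delta$, the regret per arm is of order $\log^2T$ for the centralized learner. A team of $O(\log T)$ agents reduces it to order $\log T\log\log T$.

### 5.2 Alternative Regret Notions

Let $\overline R_T=\max_i\mathbb E\sum_{t,v}(r_{v,i}(t)-r_{v,i_v(t)}(t))$ be the adversarial pseudo-regret. Appendix E shows that Algorithm 1 has $\overline R_T=O(\sqrt{KVT\log K})$ for every $\kappa$. Since $\mathbb E[R_T]\le\overline R_T+2\mathbb E[C]$, it also has $\mathbb E[R_T]\le2\mathbb E[C]+O(\sqrt{KVT\log K})$. Both guarantees already hold at $\kappa=2$. The factors $\log K$ and $\log\log K$ thus come from choosing the comparator in hindsight.

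### 5.3 Open Questions

We have not determined the rate inside the window $V\Delta^2=\Theta(\log K)$, nor for gaps below $T^{-1/20}$. We have also not restricted communication. It is open whether the $\log\log K$ rate is attainable with the $O(K\log T)$ communication of [13].

## Appendix A. Concentration inequalities

We use the following standard facts, along with the inequalities of Markov, Chebyshev and Doob.

**Lemma 5 (Hoeffding–Azuma).** *Let $S$ be a sum of $n$ adapted $[-1,1]$-valued variables, each centered by its conditional mean. Then $\mathbb P(S\ge y)\le e^{-y^2/(2n)}$ for $y\ge0$. For any $K$ such sums, $\mathbb E\max_iS_i\le\sqrt{2n\log K}$.*

**Lemma 6 ([12], Theorem 14.2 and Lemma 15.1).** *Let two uncorrupted instances $\nu,\nu'$ differ only in arm $i$, and let $T_i$ be the number of pulls of that arm. For every event $F$ determined by the actions and observations,*
$$\mathbb P_\nu(F)+\mathbb P_{\nu'}(F^c)\ge\tfrac12\exp\big(-\mathbb E_\nu[T_i]\,\mathrm{KL}(\nu_i\|\nu_i')\big).$$

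Lemma 6 applies to teams, because one learner can simulate a team on an uncorrupted instance.

## Appendix B. Notations

The following notation is used in Appendices D and E.

| Symbol | Meaning |
|---|---|
| $\beta$, $\ell_i$ | $T^{-1/20}$ and $1+\log i$ |
| $d_i$, $\lambda_i$ | margin and probing intensity of arm $i$ |
| $a_i$, $b$ | probe credit of arm $i$ and shared audit credit |
| $T_0$, $\tau$ | last round before Stage 2 and last round of Stage 2 |
| $z_i(t)$, $z_i^S(t)$ | advantage of arm $i$ over arm $0$, after and before corruption |
| $Z_i$ | $\sum_{T_0<t\le\tau}z_i(t)$, so that $Z_0=0$ |
| $A_i^N$ | final value of $A_i(t)$ in epoch $N$ |
| $C_N$ | corruption in epoch $N$ |

Sums over $N$ range over the epochs that start, so $\sum_NN\le2\tau$.

## Appendix C. Lower Bound: proof of Theorem 1

Set $\epsilon=\zeta/100$, $\Delta_{\max}=\epsilon^3/8$ and $\theta=\epsilon^3/648$. In this appendix $c$ denotes positive constants that depend only on $\epsilon$, and $T$ is large in terms of $\epsilon$.

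### C.1 Preliminaries: instance and adversary

**Setting.** For $|y|\le\epsilon^2/2$, let $P_y$ be the law on $[0,1]$ with density
$$1+\frac{y}{\epsilon(1-\epsilon)}\big(\mathbb I_{(1-\epsilon,1]}-\mathbb I_{[0,\epsilon)}\big).$$
Its mean is $1/2+y$, and its density is at least $1-\epsilon$. The distribution functions satisfy $|F_y-F_{y'}|\le|y-y'|/(1-\epsilon)$. Therefore
$$\|F_y^{-1}-F_{y'}^{-1}\|_\infty\le\frac{|y-y'|}{(1-\epsilon)^2},\qquad \mathrm{KL}(P_y\|P_{y'})\le\chi^2(P_y\|P_{y'})\le\frac{3(y-y')^2}{\epsilon}.\tag{3}$$
By applying $F_{y'}^{-1}\circ F_y$, the adversary can turn a draw from $P_y$ into a draw from $P_{y'}$. The change is at most the first bound in (3).

The instance $\nu$ of the theorem gives law $P_0$ to arm $0$, and law $P_{-\Delta_i}$ to each other arm $i$. We write $\mathbb P$ and $\mathbb E$ for the uncorrupted run on $\nu$.

For a power of two $\Delta$, the *class* of $\Delta$ is $\mathcal K=\{i:\Delta/2<\Delta_i\le\Delta\}$. Fix a nonempty class, and put
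$$k=|\mathcal K|,\qquad x=\frac\Delta\epsilon,\qquad\alpha=\frac{27\Delta^2}{\epsilon^3}\le1,\qquad \Gamma=\begin{cases}k^{1/4},&V\alpha\le\frac12\log k,\\ \max\{1,\frac12\log k\}^{1/2},&\text{otherwise.}\end{cases}$$
In both cases $\max\{1,\frac12\log k\}\le\Gamma^2\le\sqrt k$. For $i\in\mathcal K$, (3) bounds both $\chi^2$-divergences between $P_{2x}$ and $P_{-\Delta_i}$ by $\alpha$.

The *windows* are the intervals between consecutive points $\lceil T^{9/10}\rceil\lceil1/\epsilon\rceil^j\le T$, for $j\ge0$. There are at least $c\log T$ of them. Each window $(t_0,t_1]$ has $t_0\le\epsilon t_1$.

**Adversary.** Fix a window and an integer $m\ge1$. In the true instance, arm $0$ and all arms of $\mathcal K$ have law $P_x$. The other arms are as in $\nu$.

The adversary *plants* each arm of $\mathcal K$ independently with probability
$$p=\epsilon^2\Gamma e^{-m\alpha}/k\le\epsilon^2.$$
Through round $t_1$ it displays the laws of $\nu$, with one exception. In a round of the window, a planted arm is displayed with law $P_{2x}$ if it has been pulled at most $m$ times in earlier rounds of the window. After round $t_1$ there is no corruption. By (3), on every sample path,
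$$C\le\frac{x+\Delta}{(1-\epsilon)^2}Vt_1\le(1+4\epsilon)xVt_1.\tag{4}$$

Write $\mathbb Q$ for the law of this run. The adversary is a mixture of deterministic ones, so (1) applies to it. A planted arm *survives* if it is pulled at most $m$ times in the window. Let $\mathcal S$ be the event that some planted arm survives.

### C.2 Lower-bounding the probability of survival

**Lemma 7.** *Suppose that under $\mathbb P$ the arms of $\mathcal K$ receive at most $\epsilon km$ pulls in the window, in total and in expectation. Then*
$$\mathbb Q(\mathcal S)\ge(1-9\epsilon)\frac{y}{1+y},\qquad\text{where } y=\tfrac12\epsilon^3\Gamma e^{-2m\alpha}.$$

*Proof.* Call a pull of $i\in\mathcal K$ in the window *counted* if $i$ was pulled at most $m$ times in earlier rounds of the window. Let $n_i\le m+V$ be the number of counted pulls. A planted arm survives exactly when $n_i\le m$.

Realize $\mathbb P$ as follows. The counted pulls of $i$, ordered by round and then by agent, read successive entries of an i.i.d. sequence with law $P_{-\Delta_i}$. These sequences are independent of each other and of all other randomness. Let $L_i(s)$ be the likelihood ratio of $P_{2x}$ to $P_{-\Delta_i}$ on the first $s$ entries. Then
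$$\mathbb E L_i(s)=1,\qquad\mathbb E L_i(s)^2\le e^{s\alpha},\qquad\mathbb E[1/L_i(s)]\le e^{s\alpha}.$$

The agents' *view* consists of their random seed, actions and observations through round $t_1$. Given the planted set $B$, the law of the view under $\mathbb Q$ has density $\prod_{i\in B}L_i(n_i)$ with respect to its law under $\mathbb P$. Summing over $B$ gives
$$\mathbb Q(\mathcal S)=\mathbb E\bigg[W\bigg(1-\prod_{i:\,n_i\le m}\frac{1-p}{1-p+pL_i(n_i)}\bigg)\bigg],\qquad W=\prod_{i\in\mathcal K}\big(1-p+pL_i(n_i)\big).\tag{5}$$
We bound $W$ from below by a truncated second-moment argument, as is usual for sparse mixtures [8]. Put
$$m'=m+\Big\lfloor\frac{\log k}{2\alpha}\Big\rfloor,\qquad W'=\prod_{i\in\mathcal K}\big(1-p+pL_i(\min\{n_i,m'\})\big).$$

**Step 1: small batches reveal little.** Given the view, the unread entries are still independent with their original laws. Hence $W'$ is the conditional expectation of $\prod_i(1-p+pL_i(m'))$ given the view. The factors of this product are independent. So $\mathbb EW'=1$, and by Jensen's inequality,
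$$\mathbb E W'^2\le\exp(kp^2e^{m'\alpha})\le\exp(\epsilon^4\Gamma^2/\sqrt k)\le1+2\epsilon^4.$$
Chebyshev's inequality gives $\mathbb P(W'<1-\epsilon)\le\epsilon$.

**Step 2: large batches rarely hit planted arms.** The factors of $W$ and $W'$ agree when $n_i\le m'$, and each factor of $W$ is at least $1-p$. Therefore
$$W\ge W'\prod_{i:\,n_i>m'}\frac{1-p}{1-p+pL_i(m')}\ge W'(1-U),\qquad U=2p\sum_iL_i(m')\,\mathbb I\{n_i>m'\}.$$
If $V\alpha\le\frac12\log k$, then $m'\ge m+V$ and $U=0$.

Now suppose $V\alpha>\frac12\log k$. The value of $n_i$ is fixed by the actions up to and including the round in which the count first exceeds $m$, or by all actions in the window if it never does. These actions are chosen before any entry of sequence $i$ beyond the $m$-th is observed. So the pair $(n_i,L_i(m))$ is independent of those later entries, and
$$\mathbb E[L_i(m')\mathbb I\{n_i>m'\}]=\mathbb E[L_i(m)\mathbb I\{n_i>m'\}]\le e^{m\alpha/2}\,\mathbb P(n_i>m')^{1/2}.$$
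By the hypothesis and Markov's inequality, $\sum_i\mathbb P(n_i>m')\le km/m'$. The Cauchy–Schwarz inequality then gives
$$\mathbb EU\le2\epsilon^2\,\Gamma e^{-m\alpha/2}\sqrt{m/m'}.$$
Since $m'\ge\max\{m,\log k/(2\alpha)\}$, we have $\Gamma^2m/m'\le\max\{1,m\alpha\}\le e^{m\alpha}$. Thus $\mathbb EU\le2\epsilon^2$. In both cases, $\mathbb P(U>\epsilon)\le2\epsilon$.

**Step 3: many arms could be survivors.** Call $i\in\mathcal K$ *typical* if $n_i\le m$ and $\min_{s\le m}L_i(s)\ge\epsilon e^{-m\alpha}$. By hypothesis, at most $\epsilon k$ arms violate the first condition in expectation. Doob's inequality for the submartingale $1/L_i$ gives the same bound for the second condition.

So with probability at least $1-4\epsilon$, at least $k/2$ arms are typical. In that case the product over $\{i:n_i\le m\}$ in (5) is at most
$$\Big(1+\frac k2\,p\,\epsilon e^{-m\alpha}\Big)^{-1}=\frac1{1+y}.$$

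**Step 4: conclusion.** With probability at least $1-7\epsilon$, the integrand in (5) is at least $(1-\epsilon)^2y/(1+y)$. It is always nonnegative, so the lemma follows. ∎

### C.3 Upper-bounding the probability of survival

**Lemma 8.** *If the algorithm is $\kappa$-robust and $m\le(\log T)/\alpha$, then $\mathbb Q(\mathcal S)\le(1+8\epsilon)\kappa/2$.*

*Proof.* Let $I$ be the surviving arm of least index, or arm $0$ if none survives. We bound $R'_T$ from below by the regret against $I$. This arm is determined at round $t_1$ and is optimal in the true instance. So the later rounds contribute a nonnegative amount in expectation.

Through round $t_1$, the displayed means of arm $0$ sum to $Vt_1/2$. Those of a survivor sum to at least
$$Vt_1/2+V\big(2x(t_1-t_0)-\Delta t_0\big)\ge Vt_1/2+2(1-2\epsilon)xVt_1.$$
By Lemma 5, replacing the displayed means of $I$ by its rewards loses at most $\sqrt{2VT\log K}$ in expectation.

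Only counted pulls of planted arms have mean above $1/2$. So the agents' expected reward through round $t_1$ is at most $Vt_1/2+k(m+V)$. Since $m\le T^{1/10}\log T$, the two error terms sum to at most $VT^{3/4}$. By (1) and (4),
$$2(1-2\epsilon)xVt_1\,\mathbb Q(\mathcal S)\le\kappa(1+4\epsilon)xVt_1+2VT^{3/4}.$$
Finally, $2T^{3/4}/(xt_1)\le2\beta^2\le\epsilon\kappa$, and $(1+5\epsilon)/(1-2\epsilon)\le1+8\epsilon$. ∎

### C.4 Lower-bounding $\mathbb E[R_T]$

**Part 1.** This is the argument of Lai and Robbins [11]. Without corruption, (1) gives $\mathbb E[R_T]\le\mathbb E[R'_T]\le VT^{3/4}$ on every instance.

Let $\nu'$ be $\nu$ with the law of arm $i$ replaced by $P_{\Delta_i}$, and let $F=\{T_i>VT/2\}$. By Markov's inequality, $\mathbb P_\nu(F)$ and $\mathbb P_{\nu'}(F^c)$ are each at most $2T^{-1/4}/\beta=2T^{-1/5}$. Lemma 6 and (3) give
$$\mathbb E[T_i]\ge c\,\Delta_i^{-2}\log T,\tag{6}$$
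which proves part 1.

**Part 2: one class.** Let $\kappa\le2-100\epsilon$. We claim that every nonempty class satisfies
$$\sum_{i\in\mathcal K}\Delta_i\,\mathbb E[T_i]\ge c\,\frac{k\log T}{\Delta}\Big(1+\log\Gamma+\log\frac2\kappa\Big).\tag{7}$$
If $\Gamma/\kappa<\epsilon^{-8}$, this follows from (6). Otherwise, take
$$m=\Big\lfloor\frac{\log(\epsilon^4\Gamma/\kappa)}{2\alpha}\Big\rfloor,\qquad\text{so that}\qquad1\le\frac{\log(\Gamma/\kappa)}{8\alpha}\le m\le\frac{\log T}\alpha.$$
Suppose some window satisfies the hypothesis of Lemma 7. Then $y\ge\kappa/(2\epsilon)$, and
$$\mathbb Q(\mathcal S)\ge(1-9\epsilon)\frac{\kappa}{\kappa+2\epsilon}\ge\frac\kappa2\cdot\frac{1-9\epsilon}{1-49\epsilon}>\frac\kappa2(1+8\epsilon).$$
This contradicts Lemma 8. So the class receives more than $\epsilon km$ expected pulls in every window. Each pull costs at least $\Delta/2$, and summing over the windows proves (7).

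**Part 2: all classes.** For a given class, let $\bar k$ be the number of suboptimal arms with gap at most $\Delta$. The ranks $r$ of the arms in the class are at most $\bar k$.

*Case 1: $k\ge\max\{3,\sqrt{\bar k}\}$.* Then $\ell_r\le3\log k$ for every such rank.

- If $V\Delta_{(r)}^2\le\theta\ell_r$, then $V\alpha\le108\,\theta\ell_r/\epsilon^3\le\frac12\log k$. So $\Gamma=k^{1/4}$ and $\psi_\theta(r)\le12\log\Gamma$.
- Otherwise $\psi_\theta(r)=1+\log\ell_r\le1+\log(6\Gamma^2)$.

Either way, $\psi_\theta(r)\le12(1+\log\Gamma)$.

*Case 2: $k<\max\{3,\sqrt{\bar k}\}$.* Then the values $\psi_\theta(r)$ over the class sum to at most $k\ell_{\bar k}\le2\bar k$.

Combining the two cases,
$$H_\theta(\kappa)\le\sum_{\text{classes}}\frac{24k}{\Delta}\Big(1+\log\Gamma+\log\frac2\kappa\Big)+4\sum_{\text{classes}}\frac{\bar k}\Delta.$$
Summing a geometric series for each arm gives $\sum_{\text{classes}}\bar k/\Delta\le2\sum_r1/\Delta_{(r)}$. Now (6) and (7) prove part 2. ∎

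## Appendix D. Algorithm Properties: proofs of Lemmas 1–4

Throughout this appendix we condition on the history up to $T_0$. We drop the subscript $i$ when one arm is considered. For a probe, write $\eta=d/1000$ and $Y=X+6d$, so that $|Y|\le2$. We use $e^s\le1+s+s^2$ for $|s|\le1$.

### D.1 Proof of Lemma 1

**Probes.** Let $S=-\log a$. A probe replaces $S$ by $S'=(S+\xi)_+$, where $\xi=-\log(1-\eta Y)$. Since $\mathbb EY\le-2d$,
$$|\xi|\le3\eta,\qquad\mathbb E\xi\le-2\eta d+4\eta^2\le-1000\eta^2.$$
The expected change in $S^2$ at a probe is therefore at most $9\eta^2-2000\eta^2S$. This is always at most $9\eta^2$, and it is at most $-9\eta^2$ when $S\ge1/2$.

The process $S^2$ starts each epoch at $0$ and stays nonnegative. So, in expectation, there are no more probes with $S\ge1/2$ than with $S<1/2$. When $S<1/2$ we have $q\le8000\lambda/(d^2N)$. Hence an epoch contains at most $16000\lambda/d^2$ probes of the arm in expectation.

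Next, $\mathbb Ee^{60\xi}\le1-60000\eta^2+32400\eta^2\le1$, and $e^{60S'}\le e^{60(S+\xi)}+1$. So $a^{-60}$ grows by at most $1$ per round in expectation. By Markov's inequality, $a$ causes the alarm in epoch $N$ with probability at most $(N+1)\beta^{60}=(N+1)T^{-3}$.

**Audits.** The signed samples are independent and have mean at most $-8d_i$. By Lemma 5, an audit with threshold $u$ is positive with probability at most
$$e^{-Mu^2/2}\le\exp\big(-50\ell_i\sqrt{u/d_i}\big).$$
Put $h=1/(Nb)\le1$. The probability of a positive audit in a given round is at most
$$h\sum_i\int_1^\infty e^{-50\ell_i\sqrt s}\,ds\le h\sum_ie^{-50\ell_i}\le2^{-61}h.$$
So the expected next value of $b^{-60}$ is at most
$$b^{-60}\big((1+h)^{-60}+h/2\big)\le b^{-60}.$$
Thus $b^{-60}$, stopped at $\tau$, is a supermartingale that starts each epoch at $1$. It follows that $b$ causes the alarm with probability at most $T^{-3}$ per epoch. By Jensen's inequality, the stopped process also has $\mathbb E[1/b]\le1$.

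The expected number of signed samples in audits of arm $i$ during an epoch is therefore at most
$$\frac1{d_i\ell_i}\int_{d_i}^1\big(100\ell_iu^{-3/2}d_i^{-1/2}+1\big)\,du\le\frac{201}{d_i^2}.$$
There are $K$ credits and $\sum_N(N+1)\le4T$, which gives the bound on the alarm probability. ∎

### D.2 Proof of Lemma 2

Given $\mathcal G_t$, a probe has $\mathbb EY=z+6d$. The new credit $a'$ satisfies $250(a'-a)\le-daY/4$ after a probe, and $a'=a$ otherwise. Since $qda/4=\gamma$ and $a\le1$,
$$\mathbb E\big[e^{250(a'-a)}\mid\mathcal G_t\big]\le1+q\Big(-\frac{da}4(z+6d)+\frac{d^2a^2}4\Big)\le1-\gamma(z+5d)\le e^{-\gamma(z+5d)}.$$
As $250/\gamma=dN/(4\lambda)$, this says that $e^{\gamma\Phi}$ is a supermartingale. By Jensen's inequality, so is $\Phi$. ∎

### D.3 Proof of Lemma 3

The credit $b$ starts at $1$, gains at most $1$ during the epoch, and stays positive. Hence $\sum_t\delta_t\le2$.

Condition on $\mathcal G_t$ and on an audit of arm $i$ with threshold $u\ge d$. Each signed sample has mean $z$ and variance at most $1$. The covariances are nonpositive, because the agents are drawn without replacement and their coins are independent. So the average has variance at most $1/M$.

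Suppose $d\le u\le(z+8d)/2$. Then $u-8d\le z-u$. By Chebyshev's inequality, the audit is positive with probability at least $1-1/(Mu^2)\ge1/2$. These values of $u$ form a subinterval of $[0,1]$ of length $(z+6d)_+/2$. A positive audit removes $b/2$, so
$$\mathbb E[\delta_t\mid\mathcal G_t]\ge\frac b2\sum_{i\ \mathrm{auditable}}\frac1{d_i\ell_iNb}\cdot\frac{(z_i(t)+6d_i)_+}{4}.$$
This implies the claim. ∎

### D.4 Proof of Lemma 4

Apply optional stopping to $\Phi_i$ in each epoch. Since $\Phi_i(N)\le d_iN/4$ and $\sum_NN\le2\tau$, we get $\mathbb E[Z_i+5d_i(\tau-T_0)]\le d_i\mathbb E[\tau]/2$. Equivalently,
$$\mathbb E[Z_i]\le5d_iT_0-\tfrac92d_i\,\mathbb E[\tau].\tag{8}$$
We bound separately the contributions to $\sum_NJ_N$ of two types of arms.

**Case 1: $\mu_i-\mu_0\le-4d_i$.** For a round $t$ of epoch $N$, Lemma 5 gives
$$\mathbb P\Big(\sum_{s=N+1}^t(z_i^S(s)+4d_i)>d_iN/4\Big)\le e^{-d_i^2N/32}.$$
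We have $d_i^2N\ge T^{2/5}/6400$. So for large $T$, with probability at least $1-1/T$, none of these events occurs for any such $i$ and any $t$.

In that case, an arm of this type can become suspect only if $2C_N/V\ge d_iN/4$. These arms then contribute at most $8C/V$. Since always $\sum_NJ_N\le T$, their expected contribution is at most $8\mathbb E[C]/V+1$.

**Case 2: $\mu_i-\mu_0>-4d_i$.** If such arms exist, let $j$ be one with the largest margin. It is determined at round $T_0$. The arms of this type contribute at most $d_j\sum_NN\le2d_j\tau$. Wald's identity for $z_j^S$ gives
$$\mathbb E[Z_j]\ge-4d_j\,\mathbb E[\tau-T_0]-2\,\mathbb E[C]/V.$$
Comparing with (8), we get $2d_j\mathbb E[\tau]\le8\mathbb E[C]/V+4d_jT_0$.

Adding the two cases and using $d_j\le1/16$ proves the lemma. ∎

## Appendix E. Regret: proof of Theorem 2

### E.1 Stochastic regret

By Hoeffding's inequality, each empirical mean in phase $j$ is within $2^{-j}$ of the true mean, except with probability $2T^{-4}$. So all of them are accurate with probability at least $1-T^{-3}$.

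On this event the best arm is never deactivated. An arm deactivated in phase $j$ has $\Delta_i>2^{-j}$, and an arm that survives phase $j$ has $\Delta_i\le5\cdot2^{-j}$. The last permitted phase has $5\cdot2^{-j}<\beta$. Hence only $i^*$ survives, and
$$8d_i\le\Delta_i\le80d_i.$$
The same inequalities hold with $\Delta_{(i)}$ in place of $\Delta_i$, because sorting preserves coordinatewise inequalities.

Stage 1 pulls arm $i$ at most $O(\Delta_i^{-2}\log T)$ times, apart from leftover pulls. The leftover pulls cost at most $\sum_j10V2^{-j}\le10K=O(\sum_i1/\Delta_i)$.

By Lemma 1, Stage 2 costs $O(\log T\sum_i\lambda_i/\Delta_{(i)})$. A failure of Stage 1 or an alarm adds at most $VT(T^{-3}+4K/T^2)=O(1)$.

For $\kappa\ge2$ we have $\lambda_i=1$, which proves part 1. Now let $\kappa<2$ and $\theta=10^6$. If $V\Delta_{(i)}^2>\theta\ell_i$, then arm $i$ is auditable and $\lambda_i=\psi_\theta(i)+\log(2/\kappa)$. Otherwise $w_i\le i^2$ gives $\lambda_i\le2\psi_\theta(i)+\log(2/\kappa)$. This proves part 2.

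### E.2 Hindsight regret in Stage 3

We adapt the analysis of [10, 15] to $V$ simultaneous draws. All sums are over the rounds of Stage 3. The standard exponential-weights inequality for nonnegative losses gives, for every arm $i$,
$$\sum_t\langle p(t),\hat g(t)\rangle-\sum_t\hat g_i(t)\le\frac{\log K}\rho+\frac\rho2\sum_{t,j}p_j(t)\hat g_j(t)^2.$$
The number of agents on arm $j$ is binomial, so $\mathbb E\sum_jp_j\hat g_j^2\le KV+V^2\le2KV$. The team's loss in a round equals $\langle p,\hat g\rangle+\rho\sum_j\hat g_j$, and $\mathbb E\hat g_j\le V$.

For $g\in[0,1]$ we have $\rho g/(p_i+\rho)\le\log(1+\rho g/p_i)$. Since the agents draw independently, it follows that
$$\mathbb E\big[e^{\rho\hat g_i(t)}\mid\mathcal G_t\big]\le e^{\rho g_i(t)},\qquad g_i(t)=\sum_v(1-r_{v,i}(t)).$$
Therefore $\mathbb E\max_i\sum_t(\hat g_i(t)-g_i(t))\le(\log K)/\rho$. Altogether, the expected hindsight regret of Stage 3 is at most
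$$\frac{2\log K}\rho+2\rho KVT=4\sqrt{KVT\log K}.$$

### E.3 Hindsight regret for $\kappa<2$

Stage 1 contributes at most $VT_0$. By (2), the expected number of rounds with a test is $O(T^{1/5}\log^2T)\le T_0$. In all other rounds of Stage 2, every agent pulls arm $0$. Since $VT_0\le2\sqrt{KVT}$,
$$\mathbb E[R'_T]\le V\,\mathbb E\max_iZ_i+O\big(\sqrt{KVT\log K}\big),\tag{9}$$
where $Z_i=0$ if Stage 2 is skipped.

Condition on a history up to $T_0$ for which Stage 2 is entered. We have $Z_i=\sum_NA_i^N-4d_i(\tau-T_0)$ and $\sum_NN\le2\tau$. Hence
$$\max_iZ_i\le\frac{T_0}4+\sum_N\sum_{i\ge1}\big(A_i^N-2d_iN\big)_+.\tag{10}$$
Fix an epoch $N$. Let $\mathcal D_i$ be the event that $A_i$ reaches $d_iN$ in it. For large $T$, each increment of $A_i$ is at most $2\le d_iN/4$.

**Step 1: each attempt rarely succeeds.** On $\mathcal D_i$, let $\sigma$ be the first round with $A_i(\sigma)\ge d_iN$. Let $G$ be the increase of $\Phi_i$ from $\sigma$ to $\min\{\tau,2N\}$. We have $A_i(\sigma)\le\frac54d_iN$ and $A_i^N-A_i(\sigma)\le G+\frac14d_iN$. So $A_i^N-2d_iN\le G-d_iN/2$.

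Using $s_+\le e^{\gamma_is}/\gamma_i$ and Lemma 2,
$$\mathbb E\big(A_i^N-2d_iN\big)_+\le\frac{e^{-500\lambda_i}}{\gamma_i}\,\mathbb P(\mathcal D_i)\le\frac{\kappa}{2000}\cdot\frac{d_iN}{w_i}\,\mathbb P(\mathcal D_i).\tag{11}$$

**Step 2: arms that are not auditable.** On $\mathcal D_i$ the arm is suspect, so $d_iN\le J_N$. Since $\sum_ii^{-2}\le2$,
$$\sum_{i\ \mathrm{not\ auditable}}\frac{d_iN}{w_i}\,\mathbb P(\mathcal D_i)\le2\,\mathbb E[J_N].$$

**Step 3: auditable arms.** Let $J(t)\le J_N$ be the largest $d_iN$ among the arms that are suspect by round $t$, and $0$ if there are none. On $\mathcal D_i$, the process $A_i$ gains at least $d_iN/4$ in the rounds after $i$ becomes suspect. In each such round $t$ we have $J(t-1)\ge d_iN$. Therefore
$$\frac{d_iN}{\ell_i}\,\mathbb I\{\mathcal D_i\}\le4\sum_tJ(t-1)\,\frac{(z_i(t)+4d_i)_+}{d_i\ell_iN},$$
where the sum is over the rounds $t\le\tau$ of the epoch. Both $J(t-1)$ and $\{t\le\tau\}$ are determined before round $t$. Summing over $i$ and applying Lemma 3,
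$$\sum_{i\ \mathrm{auditable}}\frac{d_iN}{w_i}\,\mathbb P(\mathcal D_i)\le32\,\mathbb E\sum_tJ(t-1)\delta_t\le64\,\mathbb E[J_N].$$

**Step 4: conclusion.** By (10), (11), Steps 2 and 3, and Lemma 4,
$$V\,\mathbb E\max_iZ_i\le\frac{VT_0}4+\frac{66\kappa}{2000}\big(16\,\mathbb E[C]+VT_0\big)\le\kappa\,\mathbb E[C]+VT_0.$$
Averaging over the history up to $T_0$ and substituting into (9) proves the bound.

### E.4 Pseudo-regret, and hindsight regret for $\kappa\ge2$

For every $\kappa$, (8) gives $\mathbb E[Z_i]\le T_0$ for each arm, conditionally on the history up to $T_0$. The argument for (9), applied to one fixed comparator, therefore yields $\overline R_T=O(\sqrt{KVT\log K})$.

On every sample path,
$$\max_i\sum_{t,v}\big(r_{v,i}(t)-r_{v,i^*}(t)\big)\le2C+\max_i\sum_{t,v}\big(r^S_{v,i}(t)-r^S_{v,i^*}(t)\big).$$
By Lemma 5, the last maximum has expectation at most $\sqrt{2VT\log K}$. Hence
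$$\mathbb E[R'_T]\le\overline R_T+2\,\mathbb E[C]+\sqrt{2VT\log K}=2\,\mathbb E[C]+O\big(\sqrt{KVT\log K}\big).$$
This covers $\kappa\ge2$ and completes the proof of Theorem 2. ∎
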